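# Implicit Flows Beyond the Lipschitz Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2021) separated implicit normalizing flows (ImpFlows) from residual flows (ResFlows): a single ImpFlow block can stretch distances by any factor $L$, whereas a ResFlow needs $\log_2 L$ blocks to do so. We show that the separation persists for maps that stretch no distance at all, and we determine its size for autoregressive maps. Every $L$-Lipschitz autoregressive map of $\mathbb R^d$ with diagonal derivatives at least $\delta$ is a single ImpFlow block. For $d\ge2$, $L\ge1$ and $L/\delta\ge 2^{10}$, the number of ResFlow blocks needed to represent all such maps is
$$\Theta\Big(\log L+\sqrt{d\log(L/\delta)}\Big),$$
with absolute constants. The same law governs uniform approximation to accuracy $\varepsilon$ on the cube, with $\varepsilon$ in place of $\delta$, when $\varepsilon\ge2^{-d}L$. For every depth we also give an explicit $1$-Lipschitz ImpFlow block, in sufficiently high dimension, that no ResFlow of that depth approximates with error below $1/20$ on the unit ball. The lower bounds hold even if each ResFlow block may contract distances by an arbitrary factor.

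## 1 Introduction

A normalizing flow transforms a simple distribution by a composition of invertible blocks. In a ResFlow (Behrmann et al., 2019; Chen et al., 2019), each block is the identity plus a contraction. An ImpFlow block (Lu et al., 2021) is one such block followed by the inverse of another. A basic measure of what the implicit formulation gains is the number of ResFlow blocks needed to replace one ImpFlow block.

Lu et al. (2021, Theorem 3) showed that this number is unbounded. Their targets expand all distances by at least $L$ on a ball of radius $r$. An $\ell$-block ResFlow is $2^\ell$-Lipschitz, so its error on that ball is at least $\frac r2(L-2^\ell)$. This argument cannot give more than $\log_2L$ blocks, does not depend on the dimension, and says nothing about $1$-Lipschitz targets. Ahn et al. (2022) later showed that every ImpFlow block is a scalar multiple of a two-block ResFlow. These results leave open whether a large Lipschitz constant is the only reason an ImpFlow block can be expensive for ResFlows.

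In this paper, we show that it is not. In every dimension $d\geq 2$, there are $1$-Lipschitz ImpFlow blocks that need arbitrarily deep ResFlows. In high dimension, the approximation error is a constant fraction of the radius of the domain. Our targets are autoregressive, and for this family we find the optimal order of the depth. The term $\log L$ must be supplemented by $\sqrt{d\log(L/\delta)}$, and a new factorization shows that this is enough. We also show that the scalar in the identity of Ahn et al. must sometimes be exponential in $d$, even for $1$-Lipschitz targets at a fixed accuracy.

## 2 Related Work

**Lipschitz Constraints in Flows** Cornish et al. (2020) and Verine et al. (2021) derive limitations of flows from bounds on the Lipschitz constants of the map and its inverse. Iske & Schönlieb (2026) study distributional approximation by bi-Lipschitz flows. A bound on the inverse of a ResFlow requires the contraction coefficients to stay away from $1$, which we do not assume. Zhang et al. (2020) give topological obstructions that apply at every depth, whereas each of our targets is a ResFlow of some finite depth. The closest works are Lu et al. (2021) and Ahn et al. (2022). To our knowledge, $\log_2L$ was the best lower bound for replacing one ImpFlow block by unrestricted ResFlow blocks.

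**Universality and Depth** Bartlett et al. (2018) factor smooth orientation-preserving bi-Lipschitz maps on a ball into near-identity maps, with constants that depend on the smoothness and on the Lipschitz constant of the inverse. Teshima et al. (2020) use near-identity factorizations to prove the universality of coupling flows. Koehler et al. (2021) prove depth lower bounds for layers with boundedly many parameters, and Murari et al. (2026) prove universality for $1$-Lipschitz networks of growing width. Here the dimension between blocks is fixed and the residual branches are arbitrary contractions.

**Monotone Operators and Triangular Maps** We use standard facts about monotone and firmly nonexpansive operators, including regularization by a multiple of the identity (Bauschke & Combettes, 2011). Damping the off-diagonal part of a triangular matrix by geometric weights is classical (Horn & Johnson, 2013), and similar weights connect the Knothe and Brenier maps (Carlier et al., 2010). Like Bartlett et al. (2018), we factor a map by telescoping along a path of diffeomorphisms, but our path is different.

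## 3 Residual and Implicit Flows

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\mathrm{Lip}$ refers to this norm. We write $J_f$ for the Jacobian of $f$. Logarithms have base $2$.

### 3.1 Model Families

We use the families of Lu et al. (2021):
$$\mathcal R=\{m\in C^1(\mathbb R^d,\mathbb R^d):\mathrm{Lip}(m-\mathrm{Id})<1\},$$
$$\mathcal R_\ell=\{m_\ell\circ\dots\circ m_1:m_j\in\mathcal R\},\qquad \mathcal I=\{m_2^{-1}\circ m_1:m_1,m_2\in\mathcal R\}.$$
Thus $\mathcal R_\ell$ is the family of $\ell$-block ResFlows, and $\mathcal I$ is the family of single ImpFlow blocks. Since $\mathrm{Id}\in\mathcal R$, the families $\mathcal R_\ell$ increase with $\ell\ge 1$. The next lemma collects known facts. Part (c) is essentially Lemma 4 of Lu et al. (2021).

**Lemma 1.**

(a) *Every $m\in\mathcal R$ is a bi-Lipschitz $C^1$-diffeomorphism with $\mathrm{Lip}(m)<2$, and*
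$$\|m(x)-m(y)\|^2\le2\langle m(x)-m(y),x-y\rangle.\tag{1}$$

(b) *Let $g\in\mathcal R_\ell$. Then $Ag\in\mathcal R_\ell$ for $0<A\le1$, and $Ag\in\mathcal R_{\ell+n}$ for integers $n\ge1$ and $0<A<2^n$.*

(c) *If $h$ is $C^1$ and Lipschitz, and $\langle v,J_h(x)v\rangle\ge\mu\|v\|^2$ for some $\mu>0$ and all $x,v$, then $\alpha h\in\mathcal R$ for all small $\alpha>0$.*

### 3.2 Target Specification

Our targets are the triangular maps that underlie autoregressive flows (Papamakarios et al., 2017).

**Definition 1.** Let $\mathcal T(L,\delta)$ be the set of $f\in C^1(\mathbb R^d,\mathbb R^d)$ such that $\mathrm{Lip}(f)\le L$, each $f_i$ depends only on $x_1,\dots,x_i$, and $\partial_if_i\ge\delta$ everywhere. Let $\mathcal T(L)=\bigcup_{\delta>0}\mathcal T(L,\delta)$.

**Definition 2.** The *exact depth* $E(d,L,\delta)$ is the least $\ell\ge1$ with $\mathcal T(L,\delta)\subset\mathcal R_\ell$. The *approximate depth* $N(d,L,\varepsilon)$ is the least $\ell\ge1$ such that for every $f\in\mathcal T(L)$ some $g\in\mathcal R_\ell$ satisfies
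$$\sup_{x\in[-1,1]^d}\|f(x)-g(x)\|_\infty\le\varepsilon.$$

## 4 Expressiveness Power

Sec. 4.1 shows that every target is a single ImpFlow block. Sec. 4.2 separates the two models without any expansion, Sec. 4.3 gives the optimal depth, and Sec. 4.4 treats ResFlows with a free output scale. The proofs are in Appendix A.

### 4.1 Autoregressive Maps as Single Blocks

**Theorem 1.** *For $0<\delta\le L$ we have $\mathcal T(L,\delta)\subset\mathcal I$. Moreover, with $\Gamma=(3L/\delta)^{2(d-1)}$, there is a diagonal matrix $I\preceq Z\preceq\Gamma I$ such that*
$$\langle Zv,J_f(x)v\rangle\ge\tfrac\delta2\|v\|^2\qquad\text{for all }f\in\mathcal T(L,\delta)\text{ and }x,v\in\mathbb R^d.$$

Every lower bound below is therefore a separation between one ImpFlow block and many ResFlow blocks.

### 4.2 Separation without Expansion

For $a>0$, consider the $1$-Lipschitz map
$$\varphi_a(x)=\big(0,\ a\sin(x_1/a),\ \dots,\ a\sin(x_{d-1}/a)\big).$$

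**Theorem 2.** *Let $r>0$ and $f=\frac{159}{160}\varphi_{r/8}+\frac1{160}\mathrm{Id}$. Then:*

- *$f\in\mathcal I$ and $\mathrm{Lip}(f)\le1$.*
- *For every $\ell\ge1$ with $d\ge2^{5\ell^2}$,*
$$\inf_{g\in\mathcal R_\ell}\ \sup_{\|x\|\le r}\|f(x)-g(x)\|\ge\frac r{20}.$$

The map $\varphi_a$ sends many well-separated $(d-1)$-dimensional sheets onto the same disc. An invertible approximation has only one direction in which to stack them, so it must bring some distant points extremely close together. We show that a shallow ResFlow can always be perturbed so that this does not happen.

### 4.3 Comparison with Multi-block ResFlows

Our main result determines the exact depth up to an absolute constant.

**Theorem 3** (Optimal depth). *Let $d\ge2$, $L\ge1$ and $\lambda=\log(L/\delta)\ge10$. Then*
$$\max\Big\{\log L,\ \tfrac1{80}\sqrt{d\lambda}\Big\}\ \le\ E(d,L,\delta)\ \le\ \log L+5\sqrt{d\lambda}.$$

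The term $\log L$ is the bound of Lu et al. (2021). The second term is present even when $L=1$. The assumption $d\ge2$ is necessary: in one dimension, a $1$-Lipschitz member of $\mathcal I$ has derivative in $[\mu,1]$ for some $\mu>0$, and so lies in $\mathcal R$.

For the lower bound, we construct a target that nearly identifies $2^\ell+1$ points but remains non-degenerate close to each of them. We then show that one residual block can merge at most two clusters of these points. The upper bound comes from a factorization that needs no triangular structure.

**Proposition 1.** *Let $f$ be a bi-Lipschitz $C^1$-diffeomorphism of $\mathbb R^d$ with $\mathrm{Lip}(f)\le L$, where $L\ge1$. Suppose that a symmetric matrix $I\preceq Z\preceq\Gamma I$ satisfies $\langle Zv,J_f(x)v\rangle\ge0$ for all $x,v$. Then for every integer $q\ge1$,*
$$2^{-q}L^{-1}f\in\mathcal R_{\lfloor(\log\Gamma)/q\rfloor+4}.\tag{2}$$
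*Consequently $f\in\mathcal R_\ell$ for some $\ell\le\log L+2\sqrt{\log\Gamma}+6$.*

The square root comes from balancing the $(\log\Gamma)/q$ blocks in (2) against the $q$ blocks that restore the scale. Theorems 1 and 3 show that its order cannot be improved. Allowing an error changes little.

**Theorem 4.** *Let $d\ge2$, $L\ge1$ and $\lambda=\log(L/\varepsilon)\ge10$. Then*
$$\max\Big\{\log L-1,\ \tfrac1{10}\min\{d,\sqrt{d\lambda}\},\ \tfrac1{50}\sqrt\lambda\Big\}\ \le\ N(d,L,\varepsilon)\ \le\ \log L+5\sqrt{d\lambda}.$$

These bounds match up to an absolute constant when $\lambda\le d$. They also give $N(d,1,\varepsilon)=\Theta_d(\sqrt{\log(1/\varepsilon)})$ in every fixed dimension $d\ge2$.

### 4.4 Comparison with Rescaled ResFlows

By Ahn et al. (2022, Theorem 4), every $f\in\mathcal I$ equals $Ag$ for some $A\ge1$ and $g\in\mathcal R_2$. The next result gives the trade-off between the scale $A$ and the depth.

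**Corollary 1.** *Let $d\ge2$ and $A\ge1$. Consider the least $\ell\ge1$ such that every $f\in\mathcal T(1)$ admits $g\in\mathcal R_\ell$ with $\|f-Ag\|_\infty\le2^{-10}$ on $[-1,1]^d$. With absolute constants,*
$$\ell=\Theta\Big(1+\frac d{\sqrt d+\log A}\Big).$$

A scale that is polynomial in $d$ thus leaves the depth at $\Theta(\sqrt d)$, and bounded depth requires $A=2^{\Omega(d)}$.

## 5 Conclusions

The advantage of an ImpFlow block over a ResFlow of fixed depth does not require a target with a large Lipschitz constant. For autoregressive maps, replacing one implicit block costs $\Theta(\log L+\sqrt{d\log(L/\delta)})$ residual blocks in the worst case.

Like the separation of Lu et al. (2021), these results concern maps rather than densities, and they allow contraction coefficients close to $1$. Our hard targets have badly conditioned inverses, and we do not prove a separation for targets with a bounded bi-Lipschitz constant. We also leave open whether Proposition 1 has an analogue for all of $\mathcal I$, and the order of $N(d,L,\varepsilon)$ when both $d$ and $\lambda/d$ are large.

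## A Additional Lemmas and Proofs

We use two results from topology. Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point. The Borsuk–Ulam theorem states that a continuous map from the sphere $S^n$ to $\mathbb R^n$ takes the same value at some pair of antipodal points. The latter is trivial for $n=0$.

### A.1 Proof for Theorem 1

*Proof (Lemma 1).* (a) Let $\kappa=\mathrm{Lip}(m-\mathrm{Id})$. Then $m$ changes distances by factors in $[1-\kappa,1+\kappa]$. It is onto by the Banach fixed point theorem, and its inverse is $C^1$ by the inverse function theorem. Expanding $\|m(x)-m(y)-(x-y)\|^2\le\|x-y\|^2$ gives (1).

(b) For $0<A\le1$ and $m$ as above, $\mathrm{Lip}(Am-\mathrm{Id})\le A\kappa+1-A<1$, so $A$ can be absorbed into the last block. For $0<A<2^n$, the map $A^{1/n}\mathrm{Id}$ belongs to $\mathcal R$.

(c) We have $\|\alpha J_h-I\|^2\le1-2\alpha\mu+\alpha^2\mathrm{Lip}(h)^2$, which is less than $1$ for small $\alpha>0$. ∎

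*Proof (Theorem 1).* Let $\tau=\delta/(3L)\le1/3$, $D=\mathrm{diag}(\tau^{i-d})_{i=1}^d$ and $Z=D^2$. Then $I\preceq Z\preceq\Gamma I$.

The matrix $J=J_f(x)$ is lower triangular with entries bounded by $L$, and $(DJD^{-1})_{ij}=\tau^{i-j}J_{ij}$. A matrix supported on one subdiagonal has operator norm equal to its largest absolute entry. The strictly lower part of $DJD^{-1}$ therefore has norm at most $L\tau/(1-\tau)\le\delta/2$. The diagonal entries are at least $\delta$, so
$$\langle Zv,Jv\rangle=\langle Dv,(DJD^{-1})Dv\rangle\ge\tfrac\delta2\|Dv\|^2\ge\tfrac\delta2\|v\|^2.$$
By Lemma 1(c), both $\alpha Z$ and $\alpha Zf$ belong to $\mathcal R$ for small $\alpha>0$. Hence $f=(\alpha Z)^{-1}\circ(\alpha Zf)\in\mathcal I$. ∎

### A.2 Proof for Theorem 2

We first show that every ResFlow is close to a map that does not contract too strongly.

**Lemma 2.** *For $g\in\mathcal R_\ell$ and $0<\eta\le1$, there is $\tilde g\in\mathcal R_\ell$ such that, for all $x,y$,*
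$$\|\tilde g(x)-g(x)\|\le\ell2^{\ell-1}\eta\|x\|,\qquad\|\tilde g(x)-\tilde g(y)\|\ge\eta^\ell\|x-y\|.$$

*Proof.* Write $g=m_\ell\circ\dots\circ m_1$, and put $o_0=0$ and $o_j=m_j(o_{j-1})$. Replacing each $m_j$ by $m_j(\cdot+o_{j-1})-o_j$ changes $g$ only by an additive constant. We may therefore assume $m_j(0)=0$.

Let $\tilde m_j=\mathrm{Id}+(1-\eta)(m_j-\mathrm{Id})$ and $\tilde g=\tilde m_\ell\circ\dots\circ\tilde m_1$. Each $\tilde m_j$ multiplies distances by at least $\eta$, which gives the second inequality.

Also $\|\tilde m_j(x)-m_j(x)\|\le\eta\|x\|$, and all the blocks are $2$-Lipschitz and fix $0$. If we replace the blocks one at a time, the $j$-th replacement changes the output by at most $2^{\ell-j}\cdot\eta\cdot2^{j-1}\|x\|$. Summing gives the first inequality. ∎

Fix $p\in\{2,\infty\}$. For $k\in\mathbb Z^{d-1}$, the *sheet* with index $k$ is the image of $\{w\in\mathbb R^{d-1}:\|w\|_p\le a\}$ under
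$$\sigma_k(w)=\Big(\big(2\pi ak_i+a\arcsin(w_i/a)\big)_{i<d},\ 0\Big).$$
We have $\varphi_a(\sigma_k(w))=(0,w)$. Distinct sheets are at distance at least $\pi a$. Since $|\arcsin t|\le\frac\pi2|t|$,
$$\|\sigma_k(w)\|_p\le2\pi a\|k\|_p+\pi a/2.\tag{3}$$

**Lemma 3.** *Suppose that $n\ge2$ sheets lie in the Euclidean ball of radius $R$ about $0$. If $A\ge1$ and $g\in\mathcal R_\ell$ satisfy $\|Ag-\varphi_a\|_p\le a/2$ on these sheets, then*
$$n-1\le\big(A\ell2^\ell R/a\big)^\ell.$$

*Proof.* Necessarily $R\ge a$. Apply Lemma 2 with $\eta=a/(A\ell2^\ell R)$. Then $\|A\tilde g-\varphi_a\|_p\le a$ on the sheets.

Let $\Pi$ delete the first coordinate. For each of the sheets, the continuous map
$$w\mapsto w-A\,\Pi\tilde g(\sigma_k(w))=\Pi(\varphi_a-A\tilde g)(\sigma_k(w))$$
sends $\{\|w\|_p\le a\}$ into itself. By Brouwer's theorem, the sheet contains a point $x^k$ with $\Pi\tilde g(x^k)=0$. The first coordinate of $\varphi_a$ vanishes, so $\tilde g(x^k)\in[-a,a]\times\{0\}$.

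Two of these $n$ images are within $2a/(n-1)$ of each other, while their preimages are at least $\pi a$ apart. Thus $\eta^\ell\pi a\le2a/(n-1)$, which implies the claim. ∎

*Proof (Theorem 2).* We have $f\in\mathcal T(1,1/160)$, so Theorem 1 gives the first statement.

Take $p=2$, $a=r/8$, and the $d$ sheets indexed by $0,e_1,\dots,e_{d-1}$. By (3), they lie in the ball of radius $r$. Since
$$d-1>2^{4\ell^2}\ge(8\ell2^\ell)^\ell,$$
Lemma 3 with $A=1$ shows that every $g\in\mathcal R_\ell$ differs from $\varphi_a$ by more than $r/16$ somewhere in this ball. On the ball, $\|f-\varphi_a\|\le2r/160$. The error is therefore at least $r/16-r/80=r/20$. ∎

### A.3 Proof for Proposition 1

*Proof.* Put $c=2^{-q}$ and $h=cf/L$, so that $\mathrm{Lip}(h)\le c\le1/2$. Let $n=\lfloor(\log\Gamma)/q\rfloor+1$. For $0\le j\le n$, define
$$B_j=c^jZ,\qquad u_j=(I+B_j)^{-1}\circ(h+B_j).$$
Lemma 1(c) applies to $B_j\circ(h+B_j)$. Hence $h+B_j$ and $u_j$ are $C^1$-diffeomorphisms.

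*The first block.* We have $u_0-\mathrm{Id}=(I+Z)^{-1}(h-\mathrm{Id})$. Its Lipschitz constant is at most $(1+c)/2<1$, so $u_0\in\mathcal R$.

*The middle blocks.* We claim that $u_{j+1}\circ u_j^{-1}\in\mathcal R$ for $0\le j<n$. Fix $x,\xi\in\mathbb R^d$ and write
$$B=B_j,\quad H=J_h(x),\quad v=J_{u_j}(x)\xi,\quad v'=J_{u_{j+1}}(x)\xi,\quad\zeta=\xi-v.$$
The equation $(I+B)v=H\xi+B\xi$ gives $B\zeta=v-H\xi$, or equivalently
$$B\zeta+H\zeta=v-Hv.$$
By hypothesis $\langle B\zeta,H\zeta\rangle\ge0$, so
$$\|B\zeta\|\le\|v-Hv\|\le(1+c)\|v\|.$$
Next, $(I+cB)v'=H\xi+cB\xi$ gives
$$(I+cB)(v-v')=(v-H\xi)-cB\zeta=(1-c)B\zeta.$$
Since $\|(I+cB)^{-1}\|\le1$, we obtain $\|v'-v\|\le(1-c^2)\|v\|$. The Jacobian of $u_{j+1}\circ u_j^{-1}$ is thus everywhere within $1-c^2$ of $I$, which proves the claim.

*The last two blocks.* By the choice of $n$, we have $\|B_n\|<1$. Hence $I+B_n\in\mathcal R$, and this block takes $u_n$ to $h+B_n$. With $\mu=1/\mathrm{Lip}(h^{-1})>0$,
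$$\|(H+B_n)\xi\|^2\ge\|H\xi\|^2+\|B_n\xi\|^2\ge(1+\mu^2)\|B_n\xi\|^2.$$
The Jacobian of $h\circ(h+B_n)^{-1}$ is $I-B_n(H+B_n)^{-1}$. It is therefore within $(1+\mu^2)^{-1/2}$ of $I$, and this map belongs to $\mathcal R$.

Composing all the blocks gives $h\in\mathcal R_{n+3}$, which is (2). By Lemma 1(b), multiplication by $2^qL$ costs at most $q+\lfloor\log L\rfloor+1$ further blocks. The choice $q=\lfloor\sqrt{\log\Gamma}\rfloor+1$ gives the last statement. ∎

### A.4 Proof for Theorem 3

We begin by describing a residual block that nearly identifies three distant points.

**Lemma 4.** *Let $m\in\mathcal R$, $0<R\le s/2$ and $t=R^2/s$. For $i=1,2$, let $q_i=p+s_iu_i$, where $\|u_i\|=1$, $s_i\ge s$ and $\|m(q_i)-m(p)\|\le t$. Put $p_\tau=p+\tau(u_1+u_2)$. If $0\le\tau\le s/4$ and $\|x-p_\tau\|\le R$, then $v=m(x)-m(p)$ satisfies*
$$\|v\|\le5R,\qquad\langle v,u_i\rangle\le14t\quad(i=1,2).$$
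*If $\tau=s/4$, then also $\langle v,u_i\rangle\ge-34t$ for $i=1,2$.*

*Proof.* Let $W=\langle v,x-p\rangle$. By (1), $W\ge\|v\|^2/2\ge0$. We have $\|x-p\|\le s$, and hence $\|x-q_i\|\le2s_i$. Applying (1) to $x$ and $q_i$ gives
$$0\le\langle m(x)-m(q_i),x-q_i\rangle\le W-s_i\langle v,u_i\rangle+2ts_i.$$
Therefore
$$\langle v,u_i\rangle\le W/s+2t.\tag{4}$$
It follows that
$$W=\tau\langle v,u_1+u_2\rangle+\langle v,x-p_\tau\rangle\le W/2+R^2+R\|v\|.\tag{5}$$
Thus $\|v\|^2\le2W\le4R^2+4R\|v\|$. This gives $\|v\|\le5R$ and $W\le12R^2$, and then (4) gives $\langle v,u_i\rangle\le14t$.

If $\tau=s/4$, the equality in (5) and $W\ge0$ give $\langle v,u_1+u_2\rangle\ge-20t$. Subtracting the upper bound for the other index gives $\langle v,u_i\rangle\ge-34t$. ∎

Next, we construct the target. Fix integers $\ell\ge1$ and $1\le k\le\min\{d-1,4^\ell\}$, and put
$$K=2^\ell,\qquad\theta=\frac1{80K^2},\qquad\varepsilon_\ell=2^{-64\ell^2}.$$
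Let $0<\gamma\le1/2$ satisfy $\gamma^k\le\varepsilon_\ell$. Write $x=(w,y)\in\mathbb R^{d-k}\times\mathbb R^k$, and let $Sy=(0,y_1,\dots,y_{k-1})$.

Let $\nu$ be the unit vector in the direction $((-\gamma)^{k-1},\dots,-\gamma,1)$. All coordinates of $(S+\gamma I)\nu$ but the first vanish, and $\|(S+\gamma I)\nu\|\le\gamma^k$. Define
$$P=\Big\{\Big(0,\frac{i}{4K}\nu\Big):i=0,\dots,K\Big\},\qquad Y_j=\{y_j:(0,y)\in P\}.$$
Define $b:\mathbb R^d\to\mathbb R^k$ and $\omega:\mathbb R\to\mathbb R$ by
$$b_j(w,y)=2\int_0^{y_j}\mathbf 1\{\mathrm{dist}(t,Y_j)\le\theta\|w\|\}\,dt,\qquad\omega(t)=\mathrm{sign}(t)\max\{|t|-\tfrac14,0\}.$$
The target, and the set on which we measure the error, are
$$\phi(w,y)=\big(w,\ Sy+\gamma y+b(w,y)+\omega(y_k)e_k\big),\qquad\Omega=\{x:\|\phi(x)\|\le\tfrac14\}.$$

**Lemma 5.** *The map $\phi$ has the following properties.*

(a) *It is $5$-Lipschitz and is a uniform limit on $\mathbb R^d$ of maps in $\mathcal T(5,\gamma)$.*

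(b) *We have $\|\phi\|\le\varepsilon_\ell$ on $P$. If $k=1$, then $\Omega\subset[-1,1]^d$.*

(c) *For every $z\in P$ and $\rho>0$, there is a closed ball of radius $\rho$, all of whose points are within $81K^2\rho$ of $z$, on which $\|\phi(x)-\phi(x')\|\ge\frac12\|x-x'\|$.*

(d) *If $\|\phi(z)\|\le\rho$, $\|h\|=\rho$ and the last coordinate of $h$ is zero, then $\|\phi(z+h)-\phi(z-h)\|\ge\rho/2$.*

*Proof.* The integrand defining $b_j$ is the indicator of a union of at most $K+1\le2K$ intervals of radius $\theta\|w\|$. So $b_j$ is $8K\theta$-Lipschitz in $w$. Since $\sqrt k\le K$ and $b(0,y)=0$,
$$\|b(w,y)-b(w',y)\|\le\tfrac1{10}\|w-w'\|,\qquad\|b(w,y)\|\le\tfrac1{10}\|w\|.\tag{6}$$

(a) The map $\phi$ is $4.5$-Lipschitz in $y$ and $1.1$-Lipschitz in $w$, hence $5$-Lipschitz. Each $\phi_i$ depends only on $x_1,\dots,x_i$, and $\phi_i(x)-\gamma x_i$ is nondecreasing in $x_i$. Mollification preserves these properties. The mollifications converge uniformly because $\phi$ is Lipschitz.

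(b) On $P$, both $b$ and $\omega(y_k)$ vanish, so $\|\phi\|\le\gamma^k\le\varepsilon_\ell$. If $k=1$, then $S=0$, and $\gamma y$, $b(w,y)$ and $\omega(y)$ each have the sign of $y$ or vanish. On $\Omega$ we therefore have $\|w\|\le1/4$ and $|\omega(y)|\le1/4$, so $|y|\le1/2$.

(c) Write $z=(0,y^0)$. Centre the ball at $(w^0,y^0)$, where $\|w^0\|=\rho+\rho/\theta$. Its points are within $2\rho+\rho/\theta\le81K^2\rho$ of $z$.

Let $(w,y)$ and $(w',y')$ lie in the ball. Then $\theta\|w\|\ge\rho$, and $y_j,y_j'$ are within $\rho$ of $y^0_j\in Y_j$. Hence $b(w,y)-b(w,y')=2(y-y')$. Let $\Phi$ denote the last $k$ coordinates of $\phi$. As $\|S\|\le1$ and $\omega$ is nondecreasing,
$$\langle\Phi(w,y)-\Phi(w,y'),y-y'\rangle\ge\|y-y'\|^2.$$
Together with (6), this gives
$$\|\Phi(w,y)-\Phi(w',y')\|\ge\|y-y'\|-\tfrac1{10}\|w-w'\|.$$
If $\Delta=\|\phi(w,y)-\phi(w',y')\|$, we conclude that $\|w-w'\|\le\Delta$ and $\|y-y'\|\le1.1\Delta$. This proves (c).

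(d) Write $h=(h_w,h_y)$. The points $z\pm h$ have the same last coordinate, so
$$\phi(z+h)-\phi(z-h)=2\big(h_w,(S+\gamma I)h_y\big)+\big(0,\ b(z+h)-b(z-h)\big).$$
Since $\|Sh_y\|=\|h_y\|$ and $\gamma\le1/2$, the first term has norm at least $\rho$. The $w$-parts of $z\pm h$ have norm at most $2\rho$. By (6), the second term has norm at most $0.4\rho$. ∎

**Lemma 6.** *Every $g\in\mathcal R_\ell$ satisfies $\sup_{x\in\Omega}\|g(x)-\phi(x)\|>\varepsilon_\ell$.*

*Proof.* Suppose that $g=m_\ell\circ\dots\circ m_1$ is within $\varepsilon_\ell$ of $\phi$ on $\Omega$. Put $\psi_j=m_j\circ\dots\circ m_1$ and $\psi_0=\mathrm{Id}$. Both $\psi_j$ and $g\circ\psi_j^{-1}$ are $K$-Lipschitz. In particular,
$$\|\phi(x)-\phi(x')\|\le K\|\psi_j(x)-\psi_j(x')\|+2\varepsilon_\ell\qquad(x,x'\in\Omega).\tag{7}$$
Let $M=2^{20}K^8$ and $t_j=4\varepsilon_\ell(2M^2)^{\ell-j}$ for $0\le j\le\ell$. Then
$$4Kt_0=2^{16\ell^2+42\ell+4}\,\varepsilon_\ell<1.\tag{8}$$

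**Claim.** *Let $1\le j\le\ell$. If three points of $P$ have $\psi_j$-images pairwise within $t_j$, then two of their $\psi_{j-1}$-images are at distance less than $M^2t_j$.*

Write $t=t_j$, $s=M^2t$ and $R=Mt$. We have $\varepsilon_\ell\le t$. Since $s\le t_0$, (8) gives $KR<1/(4M)$, and so
$$36KR<1/4.\tag{9}$$
Suppose the three $\psi_{j-1}$-images are pairwise at least $s$ apart. Label them $p,q_1,q_2$ so that the largest angle of the possibly degenerate triangle is at $p$. Write $p=\psi_{j-1}(z)$ with $z\in P$. Lemma 4 applies to $m_j$, and its unit vectors satisfy $\langle u_1,u_2\rangle\le1/2$. Put $\alpha=1/(810K^4)$.

*Case 1: $\|u_1+u_2\|\le\alpha$.* In this case $m_j$ flattens one direction near $p$, which will contradict Lemma 5(c).

Take the ball of Lemma 5(c) with $\rho=R/(81K^3)$. Its points are within $R/K$ of $z$. On it, $\|\phi\|\le\varepsilon_\ell+5R/K<1/4$, so it lies in $\Omega$. Its image under $\psi_{j-1}$ is within $R$ of $p$. For $x$ in the ball, Lemma 4 with $\tau=0$ shows that $v=\psi_j(x)-m_j(p)$ satisfies
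$$-5\alpha R-14t\le\langle v,u_1+u_2\rangle-\langle v,u_2\rangle=\langle v,u_1\rangle\le14t.$$
Apply the Borsuk–Ulam theorem, on the boundary of the ball, to the projection of $\psi_j$ onto $u_1^\perp$. We obtain antipodal points $x,x'$ such that $\psi_j(x)-\psi_j(x')$ is parallel to $u_1$. Its norm is therefore at most $28t+5\alpha R$. By Lemma 5(c) and (7),
$$\rho\le K(28t+5\alpha R)+2\varepsilon_\ell\le29Kt+\rho/2.$$
This gives $M\le4698K^4$, a contradiction.

*Case 2: $\|u_1+u_2\|>\alpha$.* In this case $m_j$ flattens two directions near $p_{s/4}$, which will contradict Lemma 5(d).

Put $\rho=6KR$. Consider the path $z_\tau=\psi_{j-1}^{-1}(p_\tau)$ for $0\le\tau\le s/4$, which starts at $z$. Whenever $z_\tau\in\Omega$, Lemma 4 and (7) give
$$\|\phi(z_\tau)\|\le5KR+3\varepsilon_\ell\le\rho<1/4.$$
By continuity, the path never leaves $\Omega$. Its endpoint $z'=z_{s/4}$ thus satisfies $\|\phi(z')\|\le\rho$.

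Let $h$ range over the $(d-2)$-dimensional sphere $\{\|h\|=\rho,\ h_d=0\}$. We have $\|\phi(z'+h)\|\le6\rho<1/4$ by (9), so $z'+h\in\Omega$. The point $\psi_{j-1}(z'+h)$ is within $R'=K\rho=6K^2R$ of $p_{s/4}$.

Since $R'\le s/2$, Lemma 4 also applies with $R'$ and $t'=R'^2/s=36K^4t$ in place of $R$ and $t$. It shows that $\xi_h=\psi_j(z'+h)-\psi_j(z'-h)$ satisfies
$$|\langle\xi_h,u_i\rangle|\le48t'\qquad(i=1,2).$$
The Gram matrix of $u_1,u_2$ has eigenvalues $1\pm\langle u_1,u_2\rangle$, and both are at least $\alpha^2/2$. In particular, $V=\mathrm{span}(u_1,u_2)$ is a plane. Apply the Borsuk–Ulam theorem to the projection of $\psi_j(z'+h)$ onto $V^\perp\cong\mathbb R^{d-2}$. We obtain $h$ with $\xi_h\in V$. For this $h$,
$$\tfrac{\alpha^2}2\|\xi_h\|^2\le\langle\xi_h,u_1\rangle^2+\langle\xi_h,u_2\rangle^2,\qquad\text{so}\qquad\|\xi_h\|\le96t'/\alpha.$$
By Lemma 5(d) and (7),
$$3KMt=\rho/2\le96Kt'/\alpha+2\varepsilon_\ell\le3458K^5t/\alpha.$$
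This gives $M\le1153\cdot810\,K^8<2^{20}K^8$, a contradiction. The claim is proved.

We now go backwards through the blocks. We construct sets $P=P_\ell\supset\dots\supset P_0$ with
$$\operatorname{diam}\psi_j(P_j)\le t_j,\qquad|P_{j-1}|\ge|P_j|/2.$$
For $j=\ell$, the diameter bound follows from Lemma 5(b). Given $P_j$, take a maximal subset of $\psi_{j-1}(P_j)$ whose points are pairwise at least $M^2t_j$ apart. By the claim, it has at most two points. Hence two balls of radius $M^2t_j$ cover $\psi_{j-1}(P_j)$. One of them contains the images of at least half of $P_j$, and we take those points as $P_{j-1}$.

In the end $|P_0|\ge(K+1)/2^\ell>1$, and $\operatorname{diam}P_0\le t_0<1/(4K)$ by (8). This is impossible, since distinct points of $P$ are at least $1/(4K)$ apart. ∎

*Proof (Theorem 3).* For the upper bound, Theorem 1 and Proposition 1 give
$$E(d,L,\delta)\le\log L+2\sqrt{2d(\lambda+\log3)}+6\le\log L+5\sqrt{d\lambda},$$
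where we used $\lambda\ge10$ and $d\lambda\ge20$.

The target $L\,\mathrm{Id}$ gives $E\ge\log L$. For the other lower bound, put
$$\ell=\big\lfloor\sqrt{d\lambda}/16\big\rfloor,\qquad k=d-1,\qquad\gamma=5\delta/L.$$
If $\ell\le4$, then $\sqrt{d\lambda}<80$ and there is nothing to prove. Assume $\ell\ge5$. Then $\gamma\le1/2$, and
$$k\le d\lambda/10\le25.6(\ell+1)^2\le4^\ell,\qquad k\log(1/\gamma)\ge d\lambda/4\ge64\ell^2.$$
So the construction of $\phi$ applies. By Lemma 5(a), choose $\tilde\phi\in\mathcal T(5,\gamma)$ within $\varepsilon_\ell$ of $\phi$ everywhere. Lemma 6 shows that $\tilde\phi\notin\mathcal R_\ell$.

The map $f=(L/5)\tilde\phi$ belongs to $\mathcal T(L,\delta)$. Since $5/L<2^3$, Lemma 1(b) shows that $f\notin\mathcal R_{\ell-3}$. Therefore
$$E(d,L,\delta)\ge\ell-2\ge(\ell+1)/2\ge\sqrt{d\lambda}/32.\qquad∎$$

### A.5 Proof for Theorem 4

*Proof.* *Upper bound.* For $f\in\mathcal T(L)$, the map $f+\varepsilon\,\mathrm{Id}$ belongs to $\mathcal T(2L,\varepsilon)$ and is within $\varepsilon$ of $f$ on the cube. By Theorem 1 and Proposition 1, it is a ResFlow of depth at most
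$$\log L+7+2\sqrt{2d(\lambda+\log6)}\le\log L+5\sqrt{d\lambda}.$$

For the lower bounds, write $\ell=N(d,L,\varepsilon)$.

*The first term.* Approximating $L\,\mathrm{Id}$ at $\pm e_1$ requires $2^\ell\ge L-\varepsilon\ge L/2$.

*The second term.* Let $n=\lfloor2^{\lambda-5}\rfloor$ and $a=1/(8n)$, so that $\varepsilon/L\le a/4$. Take $p=\infty$ and the $(2n+1)^{d-1}$ sheets whose indices have maximum norm at most $n$. By (3), they lie in the cube, and hence in the Euclidean ball of radius $\sqrt d$.

With $\beta=a/8$, the map $f=L((1-\beta)\varphi_a+\beta\,\mathrm{Id})$ belongs to $\mathcal T(L)$, and $\|f/L-\varphi_a\|_\infty\le a/4$ on the cube. Suppose that $g\in\mathcal R_\ell$ and $A\ge1$ satisfy $\|Ag-f\|_\infty\le\varepsilon$ on the cube. Lemma 3, applied to $g/L\in\mathcal R_\ell$, gives
$$(2n)^{d-1}\le(2n+1)^{d-1}-1\le\big(8nA\ell2^\ell\sqrt d\big)^\ell.$$
We have $\log(2n)\ge\lambda-5\ge\lambda/2$, $\log(8n)\le\lambda$, $\log\ell\le\ell$ and $\log\sqrt d\le\sqrt d$. Taking logarithms therefore gives
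$$d\lambda/4\le\ell\big(2\ell+\sqrt d+\lambda+\log A\big).\tag{10}$$
For the present theorem, $A=1$. If $\ell\le\frac1{10}\min\{d,\sqrt{d\lambda}\}$, then the right side of (10) is at most $0.22\,d\lambda$, a contradiction.

*The third term.* If $\lambda\le d$, this follows from the second term. Assume $\lambda>d$. Construct $\phi$ as in Appendix A.4, with $\ell+3$ in place of $\ell$, with $k=1$, and with $\gamma=\varepsilon_{\ell+3}$. Choose $\tilde\phi\in\mathcal T(5,\gamma)$ within $\varepsilon/L$ of $\phi$.

By the definition of $\ell$, some $g\in\mathcal R_\ell$ is within $\varepsilon$ of $(L/5)\tilde\phi$ on the cube in the maximum norm. Then $(5/L)g\in\mathcal R_{\ell+3}$ is within $6\sqrt d\,2^{-\lambda}$ of $\phi$ on the cube in the Euclidean norm. The cube contains $\Omega$ by Lemma 5(b), so Lemma 6 gives
$$64(\ell+3)^2>\lambda-\log(6\sqrt d)\ge\lambda/2.$$
The last step uses $\lambda\ge\max\{d,10\}$. Since $\ell+3\le4\ell$, we conclude that $\ell\ge\sqrt\lambda/50$. ∎

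### A.6 Proof for Corollary 1

*Proof.* For the lower bound, the derivation of (10) applies with $L=1$ and $\lambda=10$. If $\ell\le\sqrt d$, it gives $2.5\,d\le\ell(13\sqrt d+\log A)$. Otherwise $\ell>\sqrt d\ge d/(\sqrt d+\log A)$. Together with $\ell\ge1$, this proves the lower bound.

For the upper bound, Theorem 4 gives depth $O(\sqrt d)$ for every $A$, because division by $A$ preserves $\mathcal R_\ell$. If $\log A\ge2$, let $q=\lfloor\log A\rfloor-1\ge\frac13\log A$. For $f\in\mathcal T(1)$, the map $\tilde f=f+2^{-10}\mathrm{Id}$ belongs to $\mathcal T(2,2^{-10})$, and Theorem 1 gives $\log\Gamma=O(d)$ for it.

By (2), the map $2^{-q-1}\tilde f$ is a ResFlow of depth $O(1+d/\log A)$. Since $2^{q+1}\le A$, the same holds for $\tilde f/A$ by Lemma 1(b). The smaller of the two depths is $O\big(1+d/(\sqrt d+\log A)\big)$. ∎
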